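# A short convergence proof for a Newton-type method for bilevel programs with linear lower level problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the semismooth Newton method of Mefo Kue, Raasch and Zemkoho for bilevel programs in which the leader chooses the cost vector of a linear program. We derive its convergence theorem from a single identity for the linearization error, using neither calculus rules for semismooth functions nor smoothness of the merit function. As printed, the theorem claims convergence to a given regular zero from every starting point, and an example shows that this is false. We prove the claimed rates for every sequence that accumulates at that zero, which is a necessary condition. For quadratic upper level objectives, the same identity gives finite termination.

## 1 Introduction

In a bilevel program, a leader optimizes over decisions that include the optimal reaction of a follower. We are concerned with the class

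$$
\min_{x,y}\ F(x,y)\quad\text{s.t.}\quad Dx\le d,\quad y\in\operatorname*{Argmin}_{y'}\{x^\top y'\mid Ay'\le b\},\tag{1.1}
$$

where $x,y\in\mathbb R^n$, $d\in\mathbb R^m$ and $b\in\mathbb R^l$. Toll setting in road networks is a standard instance.

Mefo Kue, Raasch and Zemkoho [11] penalize the Karush–Kuhn–Tucker (KKT) reformulation of (1.1) and write the resulting stationarity conditions as an equation $\Phi(u)=0$. They solve it by a Newton method with line search. Call a zero $\bar u$ *regular* if the generalized Jacobian $\partial\Phi(\bar u)$ contains only nonsingular matrices. Their main result [11, Theorem 4.3] states that the iterates converge to a regular zero superlinearly if $\nabla F$ is semismooth, and quadratically if $\nabla F$ is strongly semismooth.

This is asserted for *every* sequence generated by the method, which is impossible because $\Phi$ can have two regular zeros (Example 4.4). We prove the assertion for every sequence having $\bar u$ as an accumulation point, with no further assumption on the data. No other sequence converges to $\bar u$, so this covers all cases in which the assertion is true.

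The proof in [11] is a reference to De Luca, Facchinei and Kanzow [3], where the accumulation point hypothesis does appear; see also [6, Theorem 4.2]. The analysis in [3] treats in turn the convergence of the whole sequence, the choice of direction, the step size and the rate. It relies on a continuously differentiable merit function, and the merit function of [11] is not differentiable. Line searches for nondifferentiable merit functions are studied, for example, in [8, 12].

The shortest route we know to results of this type has four parts: calculus rules showing that the system is semismooth, the local Newton estimate, a two-sided error bound, and a comparison of successive residuals. A compact account, for a different algorithm, is given in [7, Sections 2.3 and 5]. We replace the calculus by one differentiation along a ray, and the error bound by one triangle inequality. Both acceptance tests of the algorithm are then read off from one expansion. The proof never computes the generalized Jacobian, and the only results it imports are the basic properties recalled in Section 2.

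The gain is in the number of ingredients, and we claim no new convergence principle. The Newton estimate is due to Kummer [10] and Qi and Sun [13], and the comparison of residuals goes back to [4, 12]. Exact linearization of piecewise affine maps underlies [5] and [7, Example 2.8]. Relatives of our identity appear for conic projections in [1, Theorem 2.4] and for the semismooth\* Newton method in the proof of [14, Proposition 4.1]. Estimates in terms of the primal error alone, like those below, are familiar from sequential quadratic programming [9].

Sections 2 and 3 fix the notation and the equation. The proof is in Section 4, and Section 5 treats quadratic objectives.

## 2 Preliminaries

Let $G$ be a locally Lipschitz map between Euclidean spaces. Its generalized Jacobian $\partial G(v)$ is the convex hull of all limits of Jacobians $G'(v_j)$, where $v_j\to v$ and $G$ is differentiable at each $v_j$. The map $\partial G$ has nonempty values, is locally bounded and has a closed graph [2, Proposition 2.6.2].

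As in [11], $G$ is called *semismooth* at $\bar v$ if it is directionally differentiable there and

$$
G(v)-G(\bar v)-H(v-\bar v)=o(\|v-\bar v\|)\quad\text{as }v\to\bar v,\tag{2.1}
$$

uniformly in $H\in\partial G(v)$. It is *strongly semismooth* at $\bar v$ if the remainder is moreover $O(\|v-\bar v\|^2)$.

Minima of vectors and inequalities between vectors are taken componentwise, and $e=(1,\dots,1)^\top$.

## 3 Single-level reformulation

Let $z$ be the follower's multiplier, let $r,s\in\mathbb R^l$ be auxiliary variables, and put

$$
q_1:=d-Dx,\qquad q_2:=b-Ay,\qquad q_3:=z,\qquad q_4:=r,\qquad q_5:=s .
$$

For $\alpha>0$, the penalized problem of [11] is

$$
\min_{x,y,z,r,s}\ F(x,y)+\alpha\,(r^\top z+s^\top q_2)\quad\text{s.t.}\quad A^\top z+x=0,\quad r+s=e,\quad q_1,\dots,q_5\ge0 .
$$

Its relation to (1.1) is discussed in [11, Section 3] and is not needed here.

Fix $t=(t_1,\dots,t_5)>0$, and collect variables and multipliers in $u=(x,y,z,r,s,\lambda_1,\dots,\lambda_7)$. The KKT conditions of the penalized problem form the square system $\Phi(u)=0$ with the twelve blocks

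$$
\begin{aligned}
\Phi_1&=\nabla_xF(x,y)+D^\top\lambda_1+\lambda_6, &\qquad \Phi_5&=\alpha q_2+\lambda_7-\lambda_5,\\
\Phi_2&=\nabla_yF(x,y)-\alpha A^\top s+A^\top\lambda_2, & \Phi_6&=A^\top z+x,\\
\Phi_3&=\alpha r+A\lambda_6-\lambda_3, & \Phi_7&=r+s-e,\\
\Phi_4&=\alpha z+\lambda_7-\lambda_4, & \Phi_{7+i}&=\min(\lambda_i,t_iq_i),\quad i=1,\dots,5 .
\end{aligned}
$$

Since $\min(\lambda,tq)=\lambda-\max(0,\lambda-tq)$, this is the map $\Phi^{\alpha,t}$ of [11].

Throughout, $F$ is continuously differentiable and $\nabla F$ is locally Lipschitz, as semismoothness requires. We write $v=(x,y)$ for the first $2n$ components of $u$, and use $\bar v$ and $v^k$ likewise. Then

$$
\Phi(u)=\begin{pmatrix}\nabla F(v)\\0\end{pmatrix}+\Theta(u).\tag{3.1}
$$

Every component of $\Theta$ is affine or the minimum of two affine functions. The first $2n$ components are linear and do not involve $v$. The convergence proof uses nothing else about $\Phi$.

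## 4 Semismooth Newton method

Let $\Psi:=\frac12\|\Phi\|^2$ be the merit function.

**Algorithm 1.**

- **Step 0.** Choose $u^0$, $\rho>0$, $p>2$, $\beta\in(0,1)$ and $\sigma\in(0,\frac12)$. Set $k=0$.
- **Step 1.** If $\Phi(u^k)=0$, stop.
- **Step 2.** Choose $C^k,V^k\in\partial\Phi(u^k)$ and put $g^k:=(V^k)^\top\Phi(u^k)$. Solve $C^kw^k=-\Phi(u^k)$. Take $w^k:=-g^k$ instead if there is no solution, or if the solution violates
$$
(g^k)^\top w^k\le-\rho\|w^k\|^p.\tag{4.1}
$$
- **Step 3.** Let $\tau_k$ be the largest $\tau\in\{1,\beta,\beta^2,\dots\}$ with
$$
\Psi(u^k+\tau w^k)\le\Psi(u^k)+\sigma\tau\,(g^k)^\top w^k.\tag{4.2}
$$
- **Step 4.** Put $u^{k+1}:=u^k+\tau_kw^k$, increase $k$ by one and return to Step 1.

A run that stops is continued as a constant sequence. A positive stopping tolerance, as in [11], only truncates the run. Two other differences from the printed algorithm need comment.

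First, [11] writes $\nabla\Psi(u^k)$ for $g^k$. This gradient need not exist: where $(\lambda_4)_1=t_4r_1\ne0$, the two one-sided derivatives of $\Psi$ in $(\lambda_4)_1$ differ. When it does exist, it equals $V^\top\Phi(u^k)$ for some $V\in\partial\Phi(u^k)$ [2, Proposition 2.2.2 and Theorem 2.6.6]. Our Step 2 therefore includes the original one.

Second, Step 3 is the Armijo rule of [3], whose method [11] states it is using. The printed rule has a trial point along $-\nabla\Psi$ rather than along the search direction, and it has the penalty parameter $\alpha$ in place of $\sigma$. We treat these as misprints.

The proof rests on the following identity, which says that only $\nabla F$ contributes to the linearization error.

**Lemma 4.1.** *Let $\Phi(\bar u)=0$. There is an open ball $B$ centred at $\bar u$ with the following property. For all $u\in B$ and $C\in\partial\Phi(u)$, the leading $2n\times2n$ block $H$ of $C$ belongs to $\partial(\nabla F)(v)$, and*

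$$
\Phi(u)-C(u-\bar u)=\begin{pmatrix}\nabla F(v)-\nabla F(\bar v)-H(v-\bar v)\\0\end{pmatrix}.\tag{4.3}
$$

**Proof:** Either two affine functions agree at $\bar u$, or one of them is the smaller throughout a neighbourhood of $\bar u$. Hence there is an open ball $B$ centred at $\bar u$ such that

$$
\Theta(\bar u+\theta(u-\bar u))=\Theta(\bar u)+\theta\,(\Theta(u)-\Theta(\bar u))\qquad(u\in B,\ 0\le\theta\le1).
$$

Suppose first that $\Phi$ is differentiable at $u\in B$ and that $C=\Phi'(u)$. By (3.1), $\nabla F$ is differentiable at $v$ with Jacobian $H$, and so $\Theta$ is differentiable at $u$. Differentiating the last display at $\theta=1$ gives Euler's identity $\Theta'(u)(u-\bar u)=\Theta(u)-\Theta(\bar u)$. Thus $\Theta$ cancels from $\Phi(u)-\Phi(\bar u)-C(u-\bar u)$, which leaves (4.3).

Both assertions pass to limits of such pairs $(u,C)$ and then, for fixed $u$, to convex combinations of the matrices. So they hold on all of $\partial\Phi(u)$. ∎

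**Theorem 4.2.** *Fix $\alpha>0$ and $t>0$. Let $\bar u$ be a regular zero of $\Phi$, and let $\nabla F$ be semismooth at $\bar v$.*

*(i) There is an open ball $U$ centred at $\bar u$ such that, once an iterate lies in $U$, Algorithm 1 is well defined, takes only full Newton steps and converges to $\bar u$.*

*(ii) A sequence generated by Algorithm 1 converges to $\bar u$ if and only if $\bar u$ is one of its accumulation points. The convergence is then superlinear, with*
$$
\|u^{k+1}-\bar u\|=o(\|v^k-\bar v\|).
$$

*(iii) If $\nabla F$ is strongly semismooth at $\bar v$, this convergence is quadratic, with*
$$
\|u^{k+1}-\bar u\|=O(\|v^k-\bar v\|^2).
$$

**Proof:** We examine one iteration at a point $u\ne\bar u$. Put $h:=u-\bar u$ and $\varphi:=\|\Phi(u)\|$. All Landau symbols refer to $u\to\bar u$ and are uniform in $C,V\in\partial\Phi(u)$.

For $u$ near $\bar u$, the matrix $C$ is invertible and $C^{-1}=O(1)$. Otherwise there would be $u_j\to\bar u$, $C_j\in\partial\Phi(u_j)$ and unit vectors $\xi_j$ with $C_j\xi_j\to0$. A subsequence of $(C_j)$ would then converge to a singular element of $\partial\Phi(\bar u)$.

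Let $w:=-C^{-1}\Phi(u)$ be the Newton direction. Lemma 4.1 and (2.1) give

$$
Vh=\Phi(u)+o(\|v-\bar v\|),\qquad h+w=C^{-1}\big(Ch-\Phi(u)\big)=o(\|v-\bar v\|).\tag{4.4}
$$

Since $\|v-\bar v\|\le\|h\|$, for $u$ near $\bar u$ we have

$$
\|h+w\|\le\tfrac12\|h\|,\qquad\text{and hence}\qquad\|h\|\le2\|w\|=O(\varphi).\tag{4.5}
$$

So $\varphi>0$, and both remainders in (4.4) are $o(\varphi)$. As $\Phi$ is Lipschitz near $\bar u$ and $V=O(1)$, it follows with $g:=V^\top\Phi(u)$ that

$$
\Phi(u+w)=O(\|h+w\|)=o(\varphi),\qquad g^\top w=\Phi(u)^\top\big(V(h+w)-Vh\big)=-\varphi^2+o(\varphi^2).
$$

Because $\varphi\to0$ and $p>2$, we obtain

$$
\begin{aligned}
g^\top w+\rho\|w\|^p&=-\varphi^2+o(\varphi^2),\\
\Psi(u+w)-\Psi(u)-\sigma g^\top w&=-\left(\tfrac12-\sigma\right)\varphi^2+o(\varphi^2).
\end{aligned}
$$

Choose an open ball $U\subseteq B$ centred at $\bar u$ such that, on $U\setminus\{\bar u\}$, (4.5) holds and both of these expressions are negative. There the Newton direction passes (4.1), and $\tau=1$ passes (4.2). The next iterate is therefore $u+w$. By (4.5), it lies in $U$ and is at most half as far from $\bar u$ as $u$ is. Induction proves (i).

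A sequence accumulating at $\bar u$ enters $U$ and hence converges to $\bar u$. The converse is trivial. The rate in (ii) is the second relation in (4.4). Under strong semismoothness, Lemma 4.1 gives that relation with $O(\|v-\bar v\|^2)$ on the right, which is (iii). ∎

This completes the proof of the convergence theorem. To show that the accumulation point condition cannot be dropped, we need some regular zeros. The following formula supplies them and contains the regularity criterion [11, Theorem 4.5]. Its proof is the elimination used there, read as a triangular form.

**Proposition 4.3.** *Let $F$ be twice continuously differentiable and let $l=n$. Let $\bar u$ be a zero of $\Phi$ at which $q_1,q_3,q_5,\lambda_2,\lambda_4>0$. Then $\Phi$ is continuously differentiable near $\bar u$, and*

$$
|\det\Phi'(\bar u)|=(t_2t_4)^n\,(\det A)^4\,|\det\nabla^2_{xx}F(\bar v)|.
$$

*In particular, $\bar u$ is regular if and only if $A$ and $\nabla^2_{xx}F(\bar v)$ are nonsingular.*

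**Proof:** Near $\bar u$, the last five blocks of $\Phi$ equal $\lambda_1$, $t_2(b-Ay)$, $\lambda_3$, $t_4r$ and $\lambda_5$. Order the blocks and variables as follows.

| Block | 8 | 9 | 10 | 11 | 12 | 7 | 3 | 1 | 6 | 2 | 5 | 4 |
|---|---|---|---|---|---|---|---|---|---|---|---|---|
| Variable | $\lambda_1$ | $y$ | $\lambda_3$ | $r$ | $\lambda_5$ | $s$ | $\lambda_6$ | $x$ | $z$ | $\lambda_2$ | $\lambda_7$ | $\lambda_4$ |
| Derivative | $I$ | $-t_2A$ | $I$ | $t_4I$ | $I$ | $I$ | $A$ | $\nabla^2_{xx}F$ | $A^\top$ | $A^\top$ | $I$ | $-I$ |

Each block depends only on its own variable and on earlier ones. The Jacobian is thus block triangular, with the last row of the table on its diagonal. ∎

**Example 4.4.** Consider

$$
\min_{x,y}\ \tfrac13x^3-\tfrac52x^2+6x\quad\text{s.t.}\quad x\ge1,\quad y\in\operatorname*{Argmin}_{y'}\{xy'\mid y'\ge0\},
$$

so that $D=A=d=-1$ and $b=0$. For $\xi>1$, let $u(\xi)$ be the point with

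$$
(x,y,z,r,s)=(\xi,0,\xi,0,1),\qquad(\lambda_1,\dots,\lambda_7)=(0,\alpha,0,\alpha\xi,0,0,0).
$$

Substitution gives $\Phi(u(\xi))=((\xi-2)(\xi-3),0,\dots,0)$. By Proposition 4.3, both $u(2)$ and $u(3)$ are regular zeros for all $\alpha>0$ and $t>0$.

Thus $\bar u=u(2)$ satisfies every hypothesis of [11, Theorem 4.3]. Yet the run started at $u(3)$ stays there, however the line search is read. By Theorem 4.2, all runs of Algorithm 1 started near $u(3)$ also fail to converge to $\bar u$.

**Remark 4.5.** The second regularity criterion, [11, Theorem 4.7], holds vacuously. Its hypotheses include $\lambda_3>0$ and $\lambda_4>0$ at a zero of $\Phi$. These force $z=r=0$, hence $s=e$ and $\lambda_5=0$. Then $\Phi_4=\Phi_5=0$ gives $\lambda_4=-\alpha q_2\le0$, a contradiction.

## 5 Application to quadratic objective functions

For quadratic $F$, the same argument gives finite termination, in the spirit of the result of Fischer and Kanzow [5] for linear complementarity problems.

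**Corollary 5.1.** *In Theorem 4.2, let $F$ be a polynomial of degree at most two. Then $u^k\in U$ implies $u^{k+1}=\bar u$.*

**Proof:** Since $\nabla F$ is affine, the right-hand side of (4.3) vanishes. The Newton direction at $u^k$ is therefore $\bar u-u^k$, and the full step is taken by Theorem 4.2(i). ∎

For instance, the corollary applies at $u(2)$ if the objective in Example 4.4 is replaced by $\frac12(x-2)^2$.

**Remark 5.2.** The toll revenue is quadratic, but the toll model in [11, Section 5] writes each equality constraint as two inequalities. Adding the same positive number to the two corresponding multipliers turns any zero of $\Phi$ into another zero. Regular zeros are isolated by (4.5), so that formulation has none. It is therefore covered neither by [11, Theorem 4.3] nor by the results above.
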